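\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Acon}{\bm{A}_{\rm con}}
\newcommand{\Aint}{\bm{A}_{\rm int}}
\newcommand{\bcon}{\bm{b}_{\rm con}}

\begin{document}
\title{The Integrator Reach Set Boundary by Calculus,\\
and Its Relation to the LTI Reach Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the parametric formula of Haddad, Khodary and
Halder for the boundary of the reach set of a single-input integrator with
continuous time-varying input bounds. The proof maximizes one quotient over
the unit sphere and sets a gradient to zero. Compactness and convexity of
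the reach set are among its conclusions. The same authors assert that this
formula also gives the exact reach set of a controllable single-input linear
time invariant (LTI) system. We show that this assertion is false. In
dimension at least two, with a positive time horizon and a nondegenerate
input interval, their construction gives a strictly larger set unless the
state matrix is nilpotent.
\end{abstract}

\section{Introduction}\label{sec:intro}
Exact descriptions of reach sets provide the benchmarks against which
numerical verification methods are judged. For an integrator with constant
input bounds, the boundary and volume are known in closed form
\cite{HH23}. Haddad, Khodary and Halder \cite{HKH} proposed to carry such
results over to controllable single-input LTI systems.

Their main result has two parts. The first, \cite[Thm.~2]{HKH},
parameterizes the boundary of the integrator reach set with a time-varying
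input range. The second, the set identity in \cite[Thm.~1]{HKH}, says that a
linear image of this set is the LTI reach set. We give a simpler proof of
the first part, at full strength. The second part is false, so it cannot be
proved. We replace it with an inclusion and determine all cases of equality.

The proof of the boundary formula in \cite{HKH} uses the Lyapunov convexity
theorem, a support function formula adapted from \cite{HH23}, and
Legendre--Fenchel conjugacy. The shortest earlier route known to us is the
classical one for linear optimal control \cite[Ch.~2]{LM67} and the Markov
moment problem \cite{KN77}. There one proves that the set is convex and, by
a compactness argument in a function space, closed. One then takes a
supporting hyperplane at a boundary point, identifies the maximizing input,
and counts its switches. More recently, \cite{NCK26} treats planar systems
with distinct real eigenvalues through exposed points, and \cite{CPSA26}
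reconstructs reach sets of certain nonlinear systems through a topological
index.

\subsubsection*{Specific Contributions}
\begin{itemize}
\item We obtain the boundary formula (Sec.~\ref{sec:boundary}) from one
stationarity condition in $\mathbb{R}^n$ (Sec.~\ref{subsec:idea}), for any
continuous bounds $u_{\min}\le u_{\max}$. No Lyapunov theorem, weak
compactness, separation theorem or maximum principle is used. The same
condition gives the parameterization of the whole set in
\cite[Thm.~4]{HKH}.
\item We prove the input range formula of \cite[Thm.~1]{HKH} without its
assumption of distinct eigenvalues (Sec.~\ref{subsec:input}).
\item We show (Sec.~\ref{sec:lti}) that in dimension $n\ge2$, with a
non-nilpotent state matrix and a nondegenerate input interval, the LTI
system reaches at most two points of the boundary constructed in \cite{HKH}.
\end{itemize}

The variational device is borrowed. Our quotient is the one in Krein's
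$L$-problem of moments \cite{KN77} and in Neustadt's minimum effort problem
\cite{Neu62}. Reading off a bang-bang input from the stationarity of a
finite-dimensional functional is the method of \cite{MZ,Zua11}; see also
\cite{PTZ24}. Our simplification is to let this one step replace all the
convex geometry in the boundary theorem.

\subsubsection*{Notations and Preliminaries}
Fix $t>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
Euclidean inner product and norm, $\vol_n$ for Lebesgue measure, and set
$\sgn 0:=0$.

Let $(\bm A,\bm b)$ be a controllable pair, and consider
\begin{align}
\dot{\bm z}=\bm A\bm z+\bm b v,\qquad \bm z(0)=\bm z_0\in\mathbb{R}^n,
\label{lti}
\end{align}
with scalar input $v$. Let $\lambda^n+c_{n-1}\lambda^{n-1}+\dots+c_0$ be the
characteristic polynomial of $\bm A$, and
$\bm c:=(c_0,\dots,c_{n-1})^\top$. Thus $\bm c=\bm 0$ exactly when $\bm A$
is nilpotent. Let $\Aint$ have ones on the superdiagonal and zeros
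elsewhere, and put
\begin{align*}
\bcon:=(0,\dots,0,1)^\top,\qquad \Acon:=\Aint-\bcon\bm c^\top .
\end{align*}
As in \cite{HKH}, $\bm M$ is the nonsingular matrix that brings \eqref{lti}
to controllable canonical form: $\bm M\bm A\bm M^{-1}=\Acon$ and
$\bm M\bm b=\bcon$. Then $\bm x:=\bm M\bm z$ and
\begin{align}
u:=v-\langle\bm c,\bm x\rangle \label{feedback}
\end{align}
satisfy the Brunovsky, or integrator, dynamics
\begin{align}
\dot{\bm x}=\Aint\bm x+\bcon u,\qquad \bm x(0)=\bm x_0, \label{int}
\end{align}
with $\bm x_0=\bm M\bm z_0$.

The \emph{LTI reach set} $\mathcal Z_t$ consists of the states $\bm z(t)$ of
\eqref{lti} over all measurable $v$ with values in a fixed interval
$[v_{\min},v_{\max}]$. Given continuous functions $u_{\min}\le u_{\max}$ on
$[0,t]$, the \emph{integrator reach set} $\mathcal X_t$ consists of the
states $\bm x(t)$ of \eqref{int} over all measurable $u$ between these
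bounds. In \cite{HKH} the inputs are taken continuous, while the reach sets
are treated as closed. Lemma~\ref{lem:cont} shows that the boundaries are
the same for both classes of inputs.

\section{Reach Sets and Brunovsky Normal Form}\label{sec:brunovsky}
\subsection{Main Idea}\label{subsec:idea}
Up to translation, both reach sets have the form
\begin{align}
\mathcal K:=\Big\{\int_0^t\!\mu w\bm k\dd s \;\Big|\;
w\text{ measurable},\ |w|\le1\Big\} \label{K}
\end{align}
for a scalar weight $\mu(s)$ and a curve $\bm k(s)\in\mathbb{R}^n$. We will
show that $\mathcal K$ is the unit ball of a norm, so that its boundary is
the unit sphere of that norm. For $\bm y\in\mathbb{R}^n$, let
$p_{\bm y}(s):=\langle\bm y,\bm k(s)\rangle$ and
\begin{align*}
h(\bm y):=\int_0^t\!\mu\,|p_{\bm y}|\dd s,\qquad
\bm g(\bm y):=\int_0^t\!\mu\,(\sgn p_{\bm y})\,\bm k\dd s .
\end{align*}

\begin{lemma}\label{lem:ball}
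Let $\mu$ and $\bm k$ be continuous on $[0,t]$, with $\mu\ge0$ and
$\mu\not\equiv0$. Suppose that $p_{\bm y}$ has finitely many zeros in
$[0,t]$ for each $\bm y\ne\bm 0$. Then $\mathcal K$ is the closed unit ball
of the norm
\begin{align}
r(\bm x):=\max_{\|\bm y\|=1}\frac{\langle\bm y,\bm x\rangle}{h(\bm y)},
\label{r}
\end{align}
and $\partial\mathcal K=\{\bm g(\bm y)\mid\bm y\ne\bm 0\}$.
\end{lemma}
\begin{proof}
By the hypotheses $h$ is a norm, and $r$ is its dual norm. The integrand of
$h$ is Lipschitz in $\bm y$, uniformly in $s$, and is differentiable at a
given $\bm y\neq\bm 0$ for all but finitely many $s$. Differentiating under
the integral gives $\nabla h(\bm y)=\bm g(\bm y)$ for $\bm y\ne\bm 0$.

Given $\bm x\in\mathbb{R}^n$, let $\bm y$ attain the maximum in \eqref{r}.
The function $r(\bm x)h(\cdot)-\langle\cdot,\bm x\rangle$ is nonnegative on
$\mathbb{R}^n$ and vanishes at $\bm y$. So its gradient vanishes there:
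\begin{align}
\boxed{\;\bm x=r(\bm x)\,\bm g(\bm y).\;} \label{key}
\end{align}
If $r(\bm x)\le1$, then \eqref{key} shows that $\bm x\in\mathcal K$, with
$w=r(\bm x)\sgn p_{\bm y}$. Conversely, if $\bm x\in\mathcal K$, then
$|w|\le1$ gives $\langle\cdot,\bm x\rangle\le h(\cdot)$, so $r(\bm x)\le1$.
Hence $\mathcal K=\{r\le1\}$ and $\partial\mathcal K=\{r=1\}$.

By \eqref{key}, every point with $r=1$ is a value of $\bm g$. Conversely,
for $\bm y\ne\bm 0$ we have $\bm g(\bm y)\in\mathcal K$ and
$\langle\bm y,\bm g(\bm y)\rangle=h(\bm y)$, so $r(\bm g(\bm y))=1$.
\end{proof}

To cover continuous inputs, we repeat the argument with a smoothed absolute
value, in the manner of entropy methods for moment problems \cite{BL91}.

\begin{lemma}\label{lem:cont}
Under the hypotheses of Lemma~\ref{lem:ball}, every interior point of
$\mathcal K$ is attained by a continuous $w$. Hence the points attained by
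continuous $w$ form a set with boundary $\partial\mathcal K$.
\end{lemma}
\begin{proof}
Let $r(\bm x)<1$. The smooth function
\begin{align*}
\bm y\mapsto\int_0^t\!\mu\sqrt{1+p_{\bm y}^2}\dd s-\langle\bm y,\bm x\rangle
\end{align*}
is at least $(1-r(\bm x))h(\bm y)$, so it attains a minimum. Its gradient
vanishes there, which says that $\bm x=\int_0^t\mu w\bm k\dd s$ with
$w=p_{\bm y}/(1+p_{\bm y}^2)^{1/2}$. Finally, every set between $\{r<1\}$
and $\{r\le1\}$ has boundary $\{r=1\}$.
\end{proof}

\subsection{Input Range in Brunovsky Coordinates}\label{subsec:input}
The bounds used in \cite{HKH} are the pointwise infimum and supremum of
\eqref{feedback} along the trajectories of \eqref{lti}. We call them the
\emph{induced bounds}. To compute them, put
\begin{align*}
\bar v:=\frac{v_{\max}+v_{\min}}2,\qquad
\delta:=\frac{v_{\max}-v_{\min}}2,
\end{align*}
and $\varphi(\theta):=\langle\bm c,e^{\theta\Acon}\bcon\rangle$. Variation
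of constants gives
\begin{align*}
u(s)&=-\langle\bm c,e^{s\Acon}\bm x_0\rangle+I(v),\\
I(v)&:=v(s)-\int_0^s\varphi(s-\tau)v(\tau)\dd\tau .
\end{align*}

\begin{lemma}\label{lem:range}
For $0\le s\le t$, the supremum (upper sign) and infimum (lower sign) of
$I(v)$ subject to $v_{\min}\le v\le v_{\max}$ are
\begin{align}
\bar v\Big(1-\int_0^s\!\varphi\dd\theta\Big)
\pm\delta\Big(1+\int_0^s\!|\varphi|\dd\theta\Big), \label{range}
\end{align}
whether $v$ ranges over continuous or over measurable functions.
\end{lemma}
\begin{proof}
Write $v=\bar v+\delta w$ with $|w|\le1$. Then
$I(v)=\bar vI(1)+\delta I(w)$ and
$|I(w)|\le1+\int_0^s|\varphi|\dd\theta$. For $s=0$, the choices $w=\pm1$
attain this bound. For $s>0$, the continuous functions
\begin{align*}
w_j(\tau):=(\tau/s)^j-\big(1-(\tau/s)^j\big)\tanh\big(j\varphi(s-\tau)\big)
\end{align*}
satisfy $|w_j|\le1$ and $w_j(s)=1$, and they converge to
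$-\sgn\varphi(s-\tau)$ on $[0,s)$. By dominated convergence,
$I(\pm w_j)\to\pm(1+\int_0^s|\varphi|\dd\theta)$.
\end{proof}

Splitting the integrals in \eqref{range} according to the sign of $\varphi$
gives \cite[eq.~(21)]{HKH}, the first assertion of \cite[Thm.~1]{HKH}. In
particular, the induced bounds are continuous in $s$.

\section{Parametric Boundary}\label{sec:boundary}
We now apply Lemma~\ref{lem:ball} to the integrator. Let
\begin{align*}
\mu&:=(u_{\max}-u_{\min})/2,\qquad \nu:=(u_{\max}+u_{\min})/2,\\
\bm\xi(s)&:=e^{s\Aint}\bcon
=\Big(\frac{s^{n-1}}{(n-1)!},\dots,s,1\Big)^{\!\top},\\
\bm\eta_t&:=e^{t\Aint}\bm x_0+\int_0^t\nu(s)\bm\xi(t-s)\dd s,\\
\mathcal W_t&:=\{\bm\sigma\in\mathbb{R}^{n-1}\mid
0\le\sigma_1\le\dots\le\sigma_{n-1}\le t\}.
\end{align*}
We set $\sigma_0:=0$ and $\sigma_n:=t$. For $n=1$, the set $\mathcal W_t$ is
a single point.

\begin{theorem}\label{thm:boundary}
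Let $n\ge1$, and let $u_{\min}\le u_{\max}$ be continuous on $[0,t]$. Then
$\partial\mathcal X_t$ consists exactly of the points
\begin{align}
\bm x^{\pm}(\bm\sigma):=\bm\eta_t\pm\sum_{i=0}^{n-1}(-1)^i\!
\int_{\sigma_i}^{\sigma_{i+1}}\!\!\!\mu(s)\bm\xi(t-s)\dd s \label{bdy}
\end{align}
with $\bm\sigma\in\mathcal W_t$. The same holds if only continuous inputs
are allowed.
\end{theorem}
\begin{proof}
If $\mu\equiv0$, both sets equal $\{\bm\eta_t\}$. Otherwise write
$u=\nu+\mu w$ with $|w|\le1$. Variation of constants gives
$\mathcal X_t=\bm\eta_t+\mathcal K$ with $\bm k(s)=\bm\xi(t-s)$. The
functions $p_{\bm y}$, $\bm y\ne\bm 0$, are exactly the nonzero polynomials
of degree less than $n$. By Lemmas~\ref{lem:ball} and~\ref{lem:cont}, the
boundary for either class of inputs is
$\{\bm\eta_t+\bm g(\bm y)\mid\bm y\ne\bm 0\}$.

Up to finitely many points of $[0,t]$, the signs of these polynomials are
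exactly the functions
\begin{align}
\pm\sgn\prod_{i=1}^{n-1}(\sigma_i-s),\qquad\bm\sigma\in\mathcal W_t.
\label{signs}
\end{align}
Indeed, each product is such a polynomial. Conversely, given $p_{\bm y}$,
list in order the at most $n-1$ points of $(0,t)$ where it changes sign, and
set the remaining $\sigma_i$ equal to $t$. Since \eqref{signs} equals
$\pm(-1)^i$ on $(\sigma_i,\sigma_{i+1})$, substituting it in $\bm g$ gives
\eqref{bdy}.
\end{proof}

\begin{remark}\label{rem:misprint}
For the induced bounds, Theorem~\ref{thm:boundary} is
\cite[Thm.~2 and Cor.~3]{HKH}, where $e^{t\Aint}\bm x_0$ is written
$\bm\chi(t,\bm x_0)$. We have corrected two misprints. The factorials are
missing in \cite[eq.~(24)]{HKH}, although they appear in its eq.~(34). The
last sign in \cite[eq.~(25)]{HKH} should be $(-1)^{n-1}$, as in the proof
given there.
\end{remark}

The identity \eqref{key} also contains \cite[Thm.~4]{HKH}.

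\begin{corollary}\label{cor:onto}
Under the hypotheses of Theorem~\ref{thm:boundary}, the set $\mathcal X_t$
is compact and convex, and
\begin{align*}
\bm\pi(\bm\sigma,\lambda):=\lambda\bm x^+(\bm\sigma)
+(1-\lambda)\bm x^-(\bm\sigma)
\end{align*}
maps $\mathcal W_t\times[0,1]$ onto $\mathcal X_t$.
\end{corollary}
\begin{proof}
The case $\mu\equiv0$ is trivial. Otherwise $\mathcal X_t$ is a translated
closed norm ball, so it is compact, convex, and contains the image of
$\bm\pi$. By \eqref{key}, each of its points equals
$\bm\eta_t+\rho\,(\bm x^\pm(\bm\sigma)-\bm\eta_t)$ for some $\bm\sigma$,
some sign, and some $\rho\in[0,1]$. Take $\lambda=(1\pm\rho)/2$.
\end{proof}

\section{LTI Reach Set and Volume}\label{sec:lti}
Lemma~\ref{lem:ball} applies to \eqref{lti} directly, and yields the
classical description of its reach set \cite[Ch.~2]{LM67}.

\begin{corollary}\label{cor:lti}
Let $(\bm A,\bm b)$ be controllable and $v_{\min}<v_{\max}$. Then
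$\mathcal Z_t$ is compact and convex, and $\partial\mathcal Z_t$ consists of
the points
\begin{align*}
e^{t\bm A}\bm z_0+\int_0^t\!\big(\bar v+\delta\sgn
\langle\bm y,e^{s\bm A}\bm b\rangle\big)e^{s\bm A}\bm b\dd s,
\quad\bm y\ne\bm 0 .
\end{align*}
\end{corollary}
\begin{proof}
For $\bm y\ne\bm 0$, the analytic function
$\langle\bm y,e^{s\bm A}\bm b\rangle$ has derivatives
$\langle\bm y,\bm A^j\bm b\rangle$ at $s=0$. By controllability these are
not all zero, so the function has finitely many zeros in $[0,t]$. Apply
Lemma~\ref{lem:ball} with $\mu\equiv\delta$ and
$\bm k(s)=e^{s\bm A}\bm b$, writing $v(t-s)=\bar v+\delta w(s)$.
\end{proof}

It is asserted in \cite[Thm.~1]{HKH} that
$\bm M\mathcal Z_t=\mathcal X_t$ for the induced bounds whenever $\bm A$ has
distinct eigenvalues. These bounds are sharp at each time separately.
However, a function $u$ lying between them need not come from any admissible
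$v$. The next theorem gives the correct relation.

\begin{theorem}\label{thm:gap}
Let $(\bm A,\bm b)$ be controllable, $v_{\min}<v_{\max}$ and $t>0$. Define
$\mathcal X_t$ with $\bm x_0=\bm M\bm z_0$ and the induced bounds. Then
$\bm M\mathcal Z_t\subseteq\mathcal X_t$, and:
\begin{enumerate}
\item[(i)] If $\bm A$ is nilpotent, equality holds.
\item[(ii)] If $n=1$ and $\bm A=(a)$, equality holds if and only if
$a\ge0$.
\item[(iii)] If $n\ge2$ and $\bm A$ is not nilpotent, then
$\bm M\mathcal Z_t$ contains at most two points of $\partial\mathcal X_t$,
and the inclusion is strict.
\end{enumerate}
\end{theorem}
\begin{proof}
Each admissible $v$ gives, through \eqref{feedback}, an input $u$ within the
induced bounds that generates the same trajectory $\bm x$. This proves the
inclusion. By Lemma~\ref{lem:range},
\begin{align}
\mu(s)=\delta\Big(1+\int_0^s|\varphi|\dd\theta\Big). \label{mu}
\end{align}

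(i) Here $\bm c=\bm 0$, so $u=v$ and the two input ranges coincide.

(ii) The two sets are nested compact intervals with half-lengths
$\int_0^t\delta e^{as}\dd s$ and $\int_0^t\mu\dd s$. Since
$\varphi(\theta)=-ae^{a\theta}$, we have $\mu(s)=\delta(1+|e^{as}-1|)$. For
$s>0$, this equals $\delta e^{as}$ if $a\ge0$ and exceeds it if $a<0$.

(iii) Here $\bm c\neq\bm 0$. As in the proof of Corollary~\ref{cor:lti},
$\varphi$ has finitely many zeros in $[0,t]$. So \eqref{mu} gives
$\mu(s)>\delta$ for $s>0$.

Use $h,\bm g,p_{\bm y}$ as in the proof of Theorem~\ref{thm:boundary}.
Suppose that an admissible $v$ steers $\bm x$ to a boundary point
$\bm\eta_t+\bm g(\bm y)$, $\bm y\ne\bm 0$. Write the corresponding input
\eqref{feedback} as $u=\nu+\mu w$ with $|w|\le1$. Then
\begin{align*}
\int_0^t\mu\,(|p_{\bm y}|-wp_{\bm y})\dd s
=h(\bm y)-\langle\bm y,\bm g(\bm y)\rangle=0 .
\end{align*}
The integrand is nonnegative, so $w=\sgn p_{\bm y}$ almost everywhere. Thus,
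for almost every $s$,
\begin{align}
v(s)=\langle\bm c,\bm x(s)\rangle+\nu(s)+\mu(s)\sgn p_{\bm y}(s).
\label{jump}
\end{align}
The functions $\bm x,\nu,\mu$ are continuous. If $p_{\bm y}$ changed sign at
some $s_*\in(0,t)$, the right side of \eqref{jump} would jump there by
\begin{align*}
2\mu(s_*)>2\delta=v_{\max}-v_{\min}.
\end{align*}
This is impossible, because both of its one-sided limits lie in
$[v_{\min},v_{\max}]$. Hence $\sgn p_{\bm y}$ is almost everywhere constant,
which leaves at most two boundary points. But $\partial\mathcal X_t$ is a
translated norm sphere in dimension $n\ge2$, so it is infinite.
\end{proof}

\begin{remark}
A matrix with $n\ge2$ distinct eigenvalues is not nilpotent. So for $n\ge2$,
$t>0$ and $v_{\min}<v_{\max}$, the set identity in \cite[Thm.~1]{HKH} fails
for every system that satisfies its hypotheses. This includes
\cite[Example~3]{HKH}.
\end{remark}

\begin{example}
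Take $\dot z_1=z_2$, $\dot z_2=-z_1+v$, with $|v|\le1$, $\bm z_0=\bm 0$ and
$t=\pi$. The eigenvalues are $\pm\sqrt{-1}$, and $\bm M$ is the identity.
Since
\begin{align*}
\int_0^\pi|y_1\sin s+y_2\cos s|\dd s=2\|\bm y\|,
\end{align*}
Lemma~\ref{lem:ball} shows that $\mathcal Z_\pi$ is the disc of radius $2$
about the origin. On the other hand, $\varphi(\theta)=\sin\theta$, so the
induced bounds are $\pm(2-\cos s)$. The input $u(s)=2-\cos s$ gives a point
of $\mathcal X_\pi$ whose second coordinate is $2\pi>2$.
\end{example}

The gap has positive volume, and it does not depend on the class of inputs.

\begin{corollary}\label{cor:vol}
In case (iii) of Theorem~\ref{thm:gap}, the inclusion remains strict if only
continuous inputs are allowed. Moreover,
\begin{align}
|\det\bm M|\vol_n(\mathcal Z_t)&<\vol_n(\mathcal X_t)\nonumber\\
&\le\int_0^1\!\!\int_{\mathcal W_t}|\det{\rm D}\bm\pi|
\dd\bm\sigma\dd\lambda , \label{vol}
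\end{align}
where ${\rm D}\bm\pi$ is the Jacobian matrix of $\bm\pi$.
\end{corollary}
\begin{proof}
The closed set $\bm M\mathcal Z_t$ misses a point of the norm ball
$\mathcal X_t$, so it misses a nonempty open subset of its interior. This
gives the strict inequality. By Lemma~\ref{lem:cont}, the integrator reaches
that open subset with continuous inputs, which gives the first claim. The
last inequality is the change of variables inequality for the $C^1$ map
$\bm\pi$, which is onto by Corollary~\ref{cor:onto}.
\end{proof}

The volume formula in \cite[Thm.~5]{HKH} equates the two ends of
\eqref{vol}. In case (iii) it therefore strictly overestimates the volume of
the LTI reach set.

\section{Concluding Remarks}
For a single-input integrator with continuous input bounds, the stationarity
condition \eqref{key} and a count of sign changes give the boundary formula
of \cite{HKH}, together with compactness, convexity and a parameterization
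of the whole reach set. For a controllable LTI system with a nondegenerate
input interval and a positive horizon, the construction of \cite{HKH} is an
outer approximation, so it can still certify safety. It is exact only when
the state matrix is nilpotent or is a nonnegative scalar.

\end{document}
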